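# A short proof of the free energy formula for perceptrons learning correlated patterns

Claude

*Autonomous unpublished manuscript*

**Abstract.** A student perceptron learns the labels that a teacher of the same type assigns to correlated patterns. For pattern matrices with Haar distributed singular bases, Shinzato and Kabashima (arXiv:0809.1978) derived the average free energy by the replica method. We prove their formula for every pattern ratio and every limiting spectrum of finite positive mean. The weights may be spherical, or independent with finite variance. The proof is a single interpolation with one scalar parameter, applied once to each singular basis. It identifies the correct saddle point and shows that orthogonal patterns maximize the mutual information.

## 1. Introduction

The perceptron is a basic model of learning from examples, and statistical mechanics gives a detailed account of it for independent patterns [1, 2]. In the teacher-student scenario with Gaussian patterns, that account is now rigorous [3]. Shinzato and Kabashima [4], building on [5], extended the replica calculation to patterns whose correlations are specified by an eigenvalue spectrum. Their main result, equations (16)–(19) of [4], is a formula for the average free energy. Its derivation assumes replica symmetry and continues analytically in the number of replicas.

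Several related statements have been proved. The analogous prediction for linear Gaussian channels [6, 7] holds for certain matrices with an independent Gaussian factor [8], and some nonlinear channels with such matrices are treated in [9]. For general Haar bases, the linear prediction was proved at high temperature by a second moment argument conditioned on message passing iterates [10]. A recent preprint [11] treats the spherical perceptron in the present matrix ensemble, but without a teacher. We know of no earlier proof of the formula of [4] in its full generality.

Our argument starts from Gaussian observations of signal-to-noise ratio $s$ and replaces them, one at a time, by the outputs of interest. At each stage we add an explicit function of $s$ to the mutual information and minimize over $s$. This minimum turns out to be asymptotically constant along the interpolation, which gives the upper and lower bounds together. No spherical integral, message passing algorithm or differential equation is needed.

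Several ingredients have precedents. Concentration of the overlap at a point of contact with a smooth function comes from Mourrat's Hamilton–Jacobi method [12], and choosing side information adaptively goes back to [13]. Reeves and Pfister [14] added measurements one at a time and used a conditional central limit theorem. Composing layers through their responses to Gaussian noise was proposed in [15], and a rigorous iteration over Gaussian layers appears in [16]. Lemma 5 is a version of Costa's concavity of entropy power [17].

Section 2 specifies the model. Section 3 states and proves the formula, section 4 gives two applications, and section 5 is a summary.

## 2. Model definition

Let $X=UDV^{\rm T}$ be a $p\times N$ pattern matrix, where $D$ is diagonal and $p/N\to\alpha\in(0,\infty)$. Write $\lambda_1,\dots,\lambda_N$ for the eigenvalues of $D^{\rm T}D$, and $\langle\cdot\rangle$ for an average over a distribution $\rho(\lambda)$. We assume the following.

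1. The empirical distribution of the $\lambda_j$ converges weakly to $\rho$, and its mean converges to $\langle\lambda\rangle\in(0,\infty)$. If $D$ is random, these limits hold in probability.
2. The orthogonal matrices $U$ and $V$ are Haar distributed, and $U,D,V$ are independent.
3. The teacher $w_0\in\mathbb R^N$ is independent of $(U,D,V)$ and has i.i.d. components of law $P$, with second moment $T\in(0,\infty)$.

Some condition on the mean eigenvalue is necessary, since one huge eigenvalue could dominate the labels without affecting $\rho$.

The labels are $y={\rm sgn}(Xw_0)$, with ${\rm sgn}\,0=-1$. The partition function and the average free energy are

$$
Z=P^{\otimes N}\{w:{\rm sgn}(Xw)=y\},\qquad
\Phi_N=-\frac1N\mathbb E\log Z=\frac1N\mathcal H(y\mid X),
$$

where $\mathcal H$ is Shannon entropy. Ties are resolved in the same way for teacher and student, as the normalization $\sum_yZ=1$ used in [4] requires. Since signs are invariant under positive scaling, spherical weights give exactly the same $\Phi_N$ as $P=\mathcal N(0,1)$.

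We may take $D$ deterministic. Indeed, $0\le\Phi_N\le(p/N)\log2$, so the random case follows by conditioning on $D$ and passing to almost surely convergent subsequences.

Put $z=Xw_0$ and $\tau=T\langle\lambda\rangle/\alpha$. By assumption 1 the spectra are uniformly integrable, so $\max_j\lambda_j=o(N)$. The law of $z$ is rotation invariant, and $|z|^2$ is distributed as $|w_0|^2\sum_j\lambda_j\zeta_j^2/|\zeta|^2$ for an independent standard Gaussian vector $\zeta$. The law of large numbers and Chebyshev's inequality give

$$
|z|^2/p\to\tau\ \text{ in probability},\qquad \mathbb Ez_\mu^2\to\tau,\qquad z_\mu\Rightarrow\mathcal N(0,\tau). \tag{1}
$$

Below, $g,g',\xi,\zeta$ denote independent standard Gaussian variables or vectors.

## 3. Analytical scheme

### 3.1. Expression for the average free energy

Let $i(r)=I(w;\sqrt r\,w+g)$ for a scalar $w\sim P$. Let $S_0=i(\infty)$ be the Shannon entropy of $P$, which is infinite unless $P$ is discrete. With $H(x)=\mathbb P(\xi>x)$ and $\gamma=\sqrt{(\tau-u)/u}$, define

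$$
\psi_*(u)=\mathcal H\big({\rm sgn}(\sqrt{\tau-u}\,\xi+\sqrt u\,\zeta)\,\big|\,\xi\big)
=-2\,\mathbb E\,H(\gamma\xi)\log H(\gamma\xi),\qquad \psi_*(0)=0,
$$

and

$$
\phi(r,s,v,u)=i(r)+\frac12\langle\log(1+s\lambda v)\rangle-\frac12\log(1+rv)+\alpha\psi_*(u)-\frac\alpha2\log(1+su).
$$

**Theorem 1.** *Under assumptions 1–3,*

$$
\lim_{N\to\infty}\Phi_N=\Phi:=\inf_{r,s\ge0}\ \max_{0\le v\le T,\ 0\le u\le\tau}\phi(r,s,v,u). \tag{2}
$$

*Moreover, $\Phi\le S_0$. If $\Phi<S_0$, the value (2) is attained at a stationary point of $\phi$ with $r,s,v,u>0$. Derivatives at $v=T$ or $u=\tau$ are one-sided.*

To see that this is the formula of [4], collect its equations (13) and (16)–(19). They express $\Phi$ as the extremum, over $q_w,q_u,\hat q_w,\hat q_u,\Lambda_x,\Lambda_y$, of

$$
\begin{aligned}
\mathcal R={}&\frac{\alpha-1}2\log\Lambda_y+\frac12\langle\log(\Lambda_x\Lambda_y+\lambda)\rangle-\frac{\Lambda_x(T-q_w)}2-\frac{\alpha\Lambda_yq_u}2\\
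&+\frac12\log(T-q_w)+\frac\alpha2\log q_u+\frac{\alpha+1}2-\frac{\langle\lambda\rangle Tq_u}2\\
&+\frac{\hat q_wq_w}2-\mathbb E\,\mathcal P(\xi)\log\mathcal P(\xi)+\frac{\alpha\hat q_uq_u}2+\alpha\psi_*(\tau-\hat q_u),
\end{aligned}
$$

where $\mathcal P(\xi)=\int e^{\sqrt{\hat q_w}\xi w-\hat q_ww^2/2}P(dw)$. This is the likelihood ratio of $\sqrt{\hat q_w}\,w+g$ with respect to $g$, so $\mathbb E\,\mathcal P\log\mathcal P=\hat q_wT/2-i(\hat q_w)$. Substituting

$$
\hat q_w=r,\qquad \Lambda_y=1/s,\qquad \Lambda_x=1/v,\qquad \hat q_u=\tau-u
$$

and writing $\ell(x)=\log x-x+1$, we obtain the identity

$$
\mathcal R=\phi+\frac12\,\ell\Big(\frac{(T-q_w)(1+rv)}v\Big)+\frac\alpha2\,\ell\Big(\frac{q_u(1+su)}s\Big).
$$

The function $\ell$ is stationary only at $1$, where it vanishes. Hence the stationary points of $\mathcal R$ are those of $\phi$, with $q_w=T-v/(1+rv)$ and $q_u=s/(1+su)$, and the values agree. Equation (2) specifies which one to take. The remaining case $\Phi=S_0$ is the zero-entropy, or perfect learning, branch of [4].

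### 3.2. The interpolation

We first study outputs of the form

$$
Y_\mu=a_\mu f(z_\mu)+g_\mu. \tag{3}
$$

Here $f$ is 1-Lipschitz with $f(0)=0$. The gains $a_\mu\in[0,L]$ are i.i.d., independent of everything else, and known to the student. For a law $\nu$ on $\mathbb R$, let $J(\nu)=I(x;af(x)+g\mid a)$ with $x\sim\nu$. Define

$$
\psi(v)=\mathbb E\,J\big(\mathcal N(\sqrt{\tau-v}\,\xi,\,v)\big),\qquad
K(s)=\max_{0\le v\le\tau}\Big\{\psi(v)-\frac12\log(1+sv)\Big\}.
$$

The Gaussian capacity bound gives $0\le\psi(v)\le\frac12\log(1+L^2v)$, so $K(s)=0$ for $s\ge L^2$.

In *system $(k,s)$*, the student observes (3) for $\mu\le k$ and $\sqrt s\,z_\mu+g_\mu$ for $\mu>k$. Let $I_k(s)$ be the mutual information between $w_0$ and these outputs, given $X$ and the gains. Thus $I_0(s)$ describes a linear Gaussian channel, while $I_p$ does not depend on $s$.

**Proposition 2.** *As $p\to\infty$,*

$$
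I_p=\min_{s\ge0}\{I_0(s)+pK(s)\}+o(p).
$$

Besides elementary probability and information theory, we use three standard facts.

- **Derivatives of information** [18, 19]. For $x$ of finite second moment, with any side information, the derivative of $I(x;\sqrt s\,x+g)$ in $s$ is half the minimum mean square error. If $x$ is scalar with all moments finite, the second derivative is $-\frac12\mathbb E\sigma^4$, where $\sigma^2$ is the posterior variance.
- **Poincaré inequalities** [20]. One has ${\rm Var}\,F(g)\le\mathbb E|\nabla F(g)|^2$. For $O$ Haar distributed on $SO(n)$, one has ${\rm Var}\,F(O)\le C\,{\rm Lip}(F)^2/n$, with a universal $C$ and the Hilbert–Schmidt metric.
- **Danskin's theorem** [21]. Suppose $F(x,y)$ and $\nabla_xF$ are continuous and $y$ ranges over a compact set. The derivative of $\max_yF$ in a direction $\dot x$ is the maximum of $\nabla_xF\cdot\dot x$ over the maximizing $y$.

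### 3.3. Preliminary estimates

Consider an observation $b(\theta_0)+g\in\mathbb R^n$ with $\theta_0\sim\pi$. Both $\pi$ and $b$ may depend on randomness known to the student. Set

$$
e(\theta)=b(\theta_0)+g-b(\theta),\qquad G=-\log\int e^{-|e(\theta)|^2/2}\pi(d\theta).
$$

Then $\mathbb EG-n/2$ is the mutual information. Let $\theta_1,\theta_2,\dots$ be independent samples from the posterior, and let $\mathbb E_1$ average over $\theta_1$ only. By Bayes' rule, $\theta_0,\theta_1,\dots$ are i.i.d. given the data, which is the Nishimori identity. In particular, $e(\theta_1)$ is standard Gaussian, because $e(\theta_0)=g$.

**Lemma 3.** *If $G'$ is defined using $b'$ in place of $b$, and $\mathbb E|b(\theta_0)-b'(\theta_0)|^2\le\delta^2n$, then $\mathbb E|G-G'|\le4(\delta+\delta^2)n$.*

*Proof.* Write $e=e(\theta_1)$ and $\eta=e'(\theta_1)-e(\theta_1)$, with $\theta_1$ drawn from the posterior for $b$. Jensen's inequality gives

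$$
G'-G=-\log\mathbb E_1e^{-e\cdot\eta-|\eta|^2/2}\le\mathbb E_1\big(|e||\eta|+|\eta|^2/2\big).
$$

By the Nishimori identity, $\mathbb E|e|^2=n$ and $\mathbb E|\eta|^2\le4\delta^2n$. Hence $\mathbb E(G'-G)_+\le2(\delta+\delta^2)n$. Now exchange $b$ and $b'$. ∎

Let $G_k(s)$ be the variable $G$ for system $(k,s)$.

**Lemma 4.** *Uniformly in $k$ and in bounded $s$, we have $\mathbb E|G_k(s)-\mathbb EG_k(s)|=o(p)$.*

*Proof.* Clip the weights to $[-B,B]$, and set to zero the first singular value and all those exceeding $B$. Uniform integrability and the identity $\mathbb E|DV^{\rm T}x|^2=|x|^2\,{\rm tr}(D^{\rm T}D)/N$ show that the resulting change in $z$ has mean square at most $\delta_B^2p$ for large $p$, where $\delta_B\to0$ as $B\to\infty$. By Lemma 3 it suffices to treat this truncated model.

Reversing the first column of $U$ or $V$ now leaves $X$ unchanged, so we may sample both from the special orthogonal groups. Also, $|e(w)|\le|g|+C\sqrt p$ for all $w\in[-B,B]^N$. With $R=C(|g|+\sqrt p)$, it follows that $G$ is $R\sqrt p$-Lipschitz in $(U,V)$ and $R$-Lipschitz in $w_0$, and that $|\nabla_gG|\le R$. We average out the randomness in three steps.

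First, the Poincaré inequalities give ${\rm Var}(G\mid w_0,a)\le Cp$.

Second, $\mathbb E[G\mid w_0,a]$ is $C\sqrt p$-Lipschitz in $w_0$. It is also symmetric in the components of $w_0$, because the prior and the law of $X$ are invariant under column permutations. Two independent copies of $w_0$, each sorted increasingly, are at mean distance $o(\sqrt p)$, since their empirical distributions have the same limit. Thus $\mathbb E[G\mid w_0,a]-\mathbb E[G\mid a]$ is $o(p)$ in $L^1$.

Third, $\mathbb E[G\mid a]-p/2$ is a mutual information. By the chain rule, changing one gain changes it by at most $L^2\mathbb Ez_\mu^2/2\le C$. The bounded differences inequality gives variance $O(p)$. ∎

**Lemma 5.** *The function $e^{2\psi}$ is continuous, nondecreasing and concave on $[0,\tau]$.*

*Proof.* Let $x\sim\mathcal N(0,\tau)$, $Y=af(x)+g$ and $Y'=\sqrt r\,x+g'$. Put $v=\tau/(1+r\tau)$. Then $\psi(v)=I(x;Y\mid Y',a)$, which is nonincreasing in $r$ and hence nondecreasing in $v$. The chain rule gives

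$$
j(r):=I(x;Y,Y'\mid a)=\frac12\log\frac\tau v+\psi(v).
$$

If $\sigma^2$ is the variance of $x$ given $(Y,Y',a)$, then

$$
(e^{2j})''=e^{2j}\big[(\mathbb E\sigma^2)^2-\mathbb E\sigma^4\big]\le0.
$$

Therefore $e^{2\psi(v)}=(v/\tau)\,e^{2j(1/v-1/\tau)}$ is concave, being a perspective of a concave function. Continuity follows from that of $j$ and, at $v=0$, from the capacity bound. ∎

We next make $K$ differentiable, and steep enough to keep minimizers away from $s=0$. Fix $\epsilon>0$ and set

$$
\Gamma(v)=e^{2\psi(\min(v,\tau))}+\frac{\epsilon v}{1+v},\qquad
K_\epsilon(s)=\frac12\max_{0\le v\le2\tau}\log\frac{\Gamma(v)}{1+sv}.
$$

Then $K\le K_\epsilon\le K+\epsilon/2$, and $K_\epsilon(s)=0$ for $s\ge s_+:=L^2+\epsilon$.

By Lemma 5, $\Gamma$ is strictly increasing and strictly concave. The maximizer $v(s)$ is therefore unique: if $c$ is the maximal ratio, the strictly concave function $\Gamma(v)-c(1+sv)\le0$ has only one zero. Consequently $v(s)$ is continuous, and Danskin's theorem gives

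$$
K_\epsilon'(s)=-\frac{v(s)}{2(1+sv(s))},\qquad K_\epsilon'(0)=-\tau. \tag{4}
$$

Define

$$
M_k(s)=I_k(s)+(p-k)K_\epsilon(s),\qquad m_k=\min_{s\ge0}M_k(s).
$$

We have $0\le I_k'(s)\le(p-k)\mathbb Ez_1^2/2$. By (1) and (4), there is $s_->0$ such that, for large $p$, every $M_k$ has a minimizer $s_k\in[s_-,s_+]$.

### 3.4. Cavity analysis

In the next two lemmas, $p\to\infty$ along a subsequence, and $k$ and $\bar s$ depend on $p$ in such a way that

$$
k/p\to t<1,\qquad \bar s\to s>0,\qquad M_k(\bar s)\le m_k+o(p). \tag{5}
$$

Put $d=p-k$, $v=v(s)$ and $\chi=v/(1+sv)$. Let $w_1,w_2,\dots$ be posterior samples in system $(k,\bar s)$. For $j\ge0$, let $z^j\in\mathbb R^d$ consist of the last $d$ components of $Xw_j$.

**Lemma 6.** *Under (5), $|z^0-z^1|^2/d\to2\chi$ in probability.*

*Proof.* Write $\beta=\sqrt{\bar s}$ and $\Delta=z^0-z^1$. Restrict $g$ and $e=e(w_1)$ to their last $d$ components, so that $e=\beta\Delta+g$. Fix a small $h\ne0$. Changing $\beta$ to $\beta+h$ increases $|e|^2/2$ by

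$$
W=\frac{|e+h\Delta|^2-|e|^2}2=\frac{h(\beta+h)}2|\Delta|^2+\frac h{2\beta}\big(|e|^2-|g|^2\big).
$$

The last term is $o(d)$ in probability, because both $e$ and $g$ are standard Gaussian.

Let $\Delta G=G_k((\beta+h)^2)-G_k(\beta^2)$. Since $\mathbb E_1e^{-W}=e^{-\Delta G}$, Markov's inequality gives $W\ge\Delta G-\sqrt d$ with probability at least $1-e^{-\sqrt d}$. Lemma 4 replaces $\Delta G$ by $I_k((\beta+h)^2)-I_k(\beta^2)$, and (5) bounds this difference from below. We obtain

$$
\frac{h(\beta+h)}2\,\frac{|\Delta|^2}d\ \ge\ K_\epsilon(\beta^2)-K_\epsilon((\beta+h)^2)-o_{\mathbb P}(1).
$$

By (4), the right side converges to a quantity equal to $h\sqrt s\,\chi+o(h)$ as $h\to0$. Small positive $h$ gives the required lower bound on $|\Delta|^2/d$, and small negative $h$ gives the upper bound. ∎

**Lemma 7.** *Under (5), we have $v\le\tau$ and*

$$
I_{k+1}(\bar s)-I_k(\bar s)\to\psi(v)-\frac12\log(1+sv).
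$$

*Proof.* Let $\nu_p$ be the conditional law of $z_{k+1}$ given $X$, the other gains and all the other outputs. Let $J_{\bar s}$ be the analogue of $J$ for the channel $\sqrt{\bar s}\,x+g$. By the chain rule,

$$
I_{k+1}(\bar s)-I_k(\bar s)=\mathbb EJ(\nu_p)-\mathbb EJ_{\bar s}(\nu_p). \tag{6}
$$

In system $(k,\bar s)$, the omitted output is $\tilde Y_p=\sqrt{\bar s}\,z_{k+1}+g_{k+1}$. The full posterior of $z_{k+1}$ is

$$
\nu_p^+(dx)\propto e^{-(\tilde Y_p-\sqrt{\bar s}\,x)^2/2}\nu_p(dx). \tag{7}
$$

We identify the limit of $\nu_p^+$ first and then deduce that of $\nu_p$.

Apply the same orthogonal transformation to the last $d$ rows of $X$ and the last $d$ noise components. This preserves their law and leaves the posterior of the weights unchanged. Thus the law of the $d\times n$ matrix $A=(z^1,\dots,z^n)$ is invariant under left rotations. Its first row is distributed as $A^{\rm T}\zeta/|\zeta|$.

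By (1), Lemma 6 and the Nishimori identity,

$$
z^j\cdot z^l/d\to\tau-\chi+\chi\delta_{jl}\quad\text{in probability}.
$$

Positivity of these matrices for all $n$ forces $\chi\le\tau$. Hence the first row of $A$ converges in law to $(\sqrt{\tau-\chi}\,\xi+\sqrt\chi\,\zeta_j)_{j\le n}$. That row consists of $n$ independent samples from $\nu_p^+$, and the laws of such samples for all $n$ determine the law of a random measure. It follows that $\nu_p^+\Rightarrow\mathcal N(\sqrt{\tau-\chi}\,\xi,\chi)$.

The mean measure $\mathbb E\nu_p$ is the law of $z_{k+1}$, so $(\nu_p,\tilde Y_p)$ is tight by (1). Let $(\nu,\tilde Y)$ be a subsequential limit. The operation (7) is weakly continuous, so applying it to $(\nu,\tilde Y,s)$ almost surely produces a Gaussian of variance $\chi$. Dividing out the likelihood shows that $\nu$ is Gaussian with variance $\chi/(1-s\chi)=v$ and some random mean $m$. This includes a point mass when $v=0$.

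Since $\mathbb E\nu=\mathcal N(0,\tau)$, we have $\mathbb Ee^{{\rm i}\omega m}=e^{-(\tau-v)\omega^2/2}$ for all real $\omega$. Therefore $v\le\tau$ and $m\sim\mathcal N(0,\tau-v)$. In particular, the law of $\nu$ does not depend on the subsequence.

Finally, (1) makes $z_{k+1}^2$ uniformly integrable. On a Skorokhod coupling, the quadratic Wasserstein distance thus satisfies $\mathbb EW_2^2(\nu_p,\nu)\to0$. Apply Lemma 3 with $n=1$, representing both measures by their quantile functions. The two expectations in (6) converge to $\psi(v)$ and $\frac12\log(1+sv)$, respectively. ∎

*Proof of Proposition 2.* Set

$$
\delta_k(s)=M_{k+1}(s)-M_k(s)=I_{k+1}(s)-I_k(s)-K_\epsilon(s).
$$

By (6) and the capacity bound, $|\delta_k|\le C$ on $[0,s_+]$. Minimality gives

$$
\delta_k(s_{k+1})\le m_{k+1}-m_k\le\delta_k(s_k),
$$

and hence $M_k(s_{k+1})\le m_k+2C$.

Fix $t\in[0,1)$ and take $k=\lfloor tp\rfloor$. Both $\bar s=s_k$ and $\bar s=s_{k+1}$ satisfy (5) along any subsequence on which they converge. By Lemma 7, each limit point of $\delta_k(\bar s)$ has the form

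$$
\psi(v)-\frac12\log(1+sv)-K_\epsilon(s)=\psi(v)-\frac12\log\Gamma(v)\in[-\epsilon/2,0].
$$

Thus $\limsup|m_{k+1}-m_k|\le\epsilon/2$. The increments are bounded, so integrating over $t$ and using Fatou's lemma gives $\limsup|m_p-m_0|/p\le\epsilon/2$.

Now $m_p=I_p$, and $m_0$ is within $p\epsilon/2$ of $\min_s\{I_0(s)+pK(s)\}$. Let $\epsilon\to0$. ∎

### 3.5. Proof of the formula

**The right singular basis.** We first show that $I_0(s)/N$ converges to

$$
i_X(s):=\inf_{r\ge0}\max_{0\le v\le T}\Big\{i(r)+\frac12\langle\log(1+s\lambda v)\rangle-\frac12\log(1+rv)\Big\}. \tag{8}
$$

Multiplying the outputs by $U^{\rm T}$ shows that $I_0(s)$ is the information carried by

$$
\sqrt{s\lambda_j}\,(V^{\rm T}w_0)_j+g_j,\qquad j\le N.
$$

This information is symmetric in the $\lambda_j$. Replace them by i.i.d. samples $\lambda_j'$ from $\rho$, capped at $B$. After matching the two lists in increasing order,

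$$
\limsup_N\frac1N\mathbb E\sum_j\Big(\sqrt{\lambda_j}-\sqrt{\lambda_j'}\Big)^2\le\langle(\lambda-B)_+\rangle.
$$

By Lemma 3, the change in $I_0(s)/N$ vanishes as $N\to\infty$ and then $B\to\infty$.

The new model has the form (3) with a square Haar orthogonal pattern matrix, $f(x)=x$ and $a_j=(s\lambda_j')^{1/2}$. Apply Proposition 2 to it. Its parameter $\tau$ equals $T$, its linear information at signal-to-noise ratio $r$ is exactly $Ni(r)$, and

$$
\psi(v)=\frac12\big\langle\log\big(1+sv\min(\lambda,B)\big)\big\rangle.
$$

As $B\to\infty$ this converges uniformly on $[0,T]$, which proves (8). The functions $I_0/N$ are uniformly Lipschitz, so their convergence is uniform on bounded intervals.

**The left singular basis.** For large $A$, take $a_\mu=A^4$ in (3), and let $f$ clip its argument to $[-A^{-3},A^{-3}]$. Then $a_\mu f(z_\mu)=Ay_\mu$ unless $|z_\mu|\le A^{-3}$, and the two always differ by at most $A$. The chain rule gives

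$$
I(w_0;Y\mid X)-\mathcal H(y\mid X)=I(w_0;Y\mid y,X)-\mathcal H(y\mid Y,X).
$$

Let $\kappa=\mathbb P(|z_1|\le A^{-3})$, and let $h_2$ be the binary entropy. The capacity bound and Fano's inequality bound the two nonnegative terms on the right by

$$
\frac p2A^2\kappa\qquad\text{and}\qquad p\,h_2\big(\kappa+H(A)\big).
$$

By (1), $\lim_N\kappa=O(A^{-3})$. Hence $\limsup_N|I_p/N-\Phi_N|\to0$ as $A\to\infty$.

The same bounds apply to the single variable $\sqrt{\tau-u}\,\xi+\sqrt u\,\zeta$, with $\xi$ in place of $X$. Its law is $\mathcal N(0,\tau)$ for every $u$, so $\psi\to\psi_*$ uniformly as $A\to\infty$.

For fixed $A$, Proposition 2 and (8) give $I_p/N\to\min_s\{i_X(s)+\alpha K(s)\}$, since all the minima can be restricted to $[0,L^2]$. Letting $A\to\infty$ yields

$$
\lim_N\Phi_N=\inf_{s\ge0}\{i_X(s)+\alpha K_*(s)\},\qquad
K_*(s)=\max_{0\le u\le\tau}\Big\{\psi_*(u)-\frac12\log(1+su)\Big\}.
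$$

This is (2).

### 3.6. The saddle point

It remains to prove the last assertions of Theorem 1. For $r\ge s\langle\lambda\rangle$, Jensen's inequality shows that the maximum in (8) equals $i(r)$. So the infimum in (8) is attained and $i_X\le S_0$. As $s\to\infty$, that maximum diverges uniformly for bounded $r$, whence $i_X(s)\to S_0$. Also $K_*(s)\to0$. Therefore $\Phi\le S_0$.

Suppose $\Phi<S_0$. Then the infimum in (2) is attained, and $P$ is not a point mass, so $i'>0$.

Lemma 5 passes to the limits taken in section 3.5. Each maximization in (2) is thus equivalent to maximizing a concave function divided by a positive affine one. Its maximizers form an interval, which contains the right endpoint whenever the derivative there is nonnegative. Moreover, bounding the minimum mean square error by that of a linear estimator shows that

$$
i(r)-\frac12\log(1+rT)\quad\text{and}\quad i_X(s)-\frac\alpha2\log(1+s\tau)
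$$

are nonincreasing.

Expansion at $\gamma=0$ gives $\psi_*'(\tau)=1/(\pi\tau)$. Hence $\partial_u\phi$ at $u=\tau$ decreases in $s$ from a positive value to a negative one. While it is positive, increasing $s$ does not increase $i_X+\alpha K_*$. We can therefore choose a minimizing $s>0$ for which $\partial_u\phi\le0$ at $u=\tau$. The same argument then gives a minimizing $r>0$ for which $\partial_v\phi\le0$ at $v=T$.

With these choices, $\partial_v\phi=0$ at every nonzero maximizer $v$, and $\partial_u\phi=0$ at every nonzero maximizer $u$. In particular, $v\,\partial_v\phi=0$ at all maximizers, and there

$$
\nabla_{r,s}\phi=\Big(i'(r)-\frac12\frac v{1+rv},\ \ \frac r{2s}\frac v{1+rv}-\frac\alpha2\frac u{1+su}\Big).
$$

These gradients form a compact convex set, being an affine image of a product of intervals. The set contains zero, since otherwise Danskin's theorem would give a direction of strict descent from $(r,s)$. At a maximizer with zero gradient, $i'(r)>0$ forces $v>0$ and then $u>0$. All four derivatives vanish there, which completes the proof of Theorem 1. ∎

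## 4. Examples

### 4.1. Spherical weights

For spherical weights we take $P=\mathcal N(0,1)$. The Gaussian channel formula gives $i_X(s)=\frac12\langle\log(1+s\lambda)\rangle$, so

$$
\Phi=\inf_{s\ge0}\max_{0\le u\le\tau}\Big\{\frac12\langle\log(1+s\lambda)\rangle+\alpha\psi_*(u)-\frac\alpha2\log(1+su)\Big\}.
$$

For orthonormal rows, $\alpha\le1$, $\rho=(1-\alpha)\delta_0+\alpha\delta_1$ and $\tau=1$. Choosing $u=1$ gives $\Phi\ge\alpha\log2$, and choosing $s=0$ gives the reverse inequality. This recovers equation (33) of [4].

### 4.2. The optimal spectrum

Shinzato and Kabashima conjectured that orthogonal rows or columns are optimal under a power constraint. For mutual information in the present ensemble, this follows directly from (2).

**Corollary 8.** *Fix $P$ and $\alpha$, and put $c=\min(1,\alpha)$. Among limiting spectra with $\langle\lambda\rangle=\alpha$, the value $\Phi$ is maximized by $\rho_*=(1-c)\delta_0+c\,\delta_{\alpha/c}$.*

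*Proof.* The rank bound gives $\rho(\{0\})\ge1-c$. By Jensen's inequality,

$$
\langle\log(1+s\lambda v)\rangle\le c\log(1+sv\alpha/c),
$$

with equality for $\rho_*$. The value of $\tau$ is fixed, and no other term of $\phi$ depends on $\rho$. ∎

## 5. Summary

We have proved the free energy formula of [4], together with a rule for selecting its saddle point. The main step is that $\min_s\{I_k(s)+(p-k)K(s)\}$ changes by only $o(p)$ as Gaussian outputs are replaced by general ones. Applied to the right singular basis, this gives the linear channel formula (8) at every signal-to-noise ratio. Applied to the left singular basis, it gives the perceptron formula.

Our results concern the free energy. We have not addressed convergence of the teacher-student weight overlap to $q_w$, which is the physical interpretation given to that parameter in [4].
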